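\documentclass[final,onefignum,onetabnum]{siamart171218}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algpseudocode}
\newsiamthm{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\symm}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\proj}{\mathbf{proj}_{\mC}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\rank}{\mathbf{rank}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local minimizers of smooth semidefinite programs at every rank in smoothed polynomial time via cost continuation and ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rank-$r$ Burer--Monteiro form of a semidefinite program whose cost is perturbed by a dense Gaussian matrix of scale $\sigma$. The objective is convex with three bounded derivatives. The constraints are bounded and uniformly regular, as in the MAX-CUT relaxation. Given a feasible factor and a projection onto the feasible factors, we compute, for every $r$ and with probability $1-\delta$, a point within distance $\epsilon$ of an exact local minimizer. The number of iterations is polynomial (of large degree) in the dimension, the regularity constants, $1/\sigma$ and $1/\delta$, and is linear in $\log(1/\epsilon)$. The minimizer has inverse-polynomial quadratic growth modulo rotations. Without the perturbation the task is NP-hard. The method follows a random walk of cost matrices and then runs a linearized alternating direction method of multipliers (ADMM). To control factors that lose rank, we prove that the strict complementarity margin of the convex relaxation is at most $t$ with probability $O(t)$, with an explicit polynomial constant. For linear objectives and $r$ above the Barvinok--Pataki bound, the computed minimizer is global.
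\end{abstract}

\section{Introduction}

The subject of this paper is the factored semidefinite program (SDP)
\begin{equation}\label{eq:main}
\min_{X\in\R^{n\times r}}\ g_W(X):=f(XX^T)+\ip{W}{XX^T},\quad\text{s.t.}\quad \mA(XX^T)=b.
\end{equation}
Here $f$ is a smooth convex function on the space $\symm^n$ of symmetric matrices, $\mA$ is a linear map such as the diagonal or the trace, and $W$ is a small Gaussian perturbation of the cost. The width $r$ is arbitrary.

Sun \cite{sun} applies ADMM to problems of this kind, studies convergence to stationary points, and seeks a linear rate. That paper also points out a gap: the global theory of \eqref{eq:main} needs $r$ of order $\sqrt{2m}$ for $m$ constraints, while much smaller ranks work well in practice. At those ranks non-optimal second-order points occur for sets of costs of positive measure \cite{ww}, so the natural target is a local minimizer. The general complexity bounds, however, only produce a point with small gradient and nearly positive semidefinite Hessian, at a cost polynomial in $1/\epsilon$ \cite{bac}. Such a point can be far from every local minimizer. Linear rates are known near nondegenerate solutions, but with no bound on the rate or on the time needed to get near one.

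We show that these difficulties disappear in the smoothed model of Spielman and Teng \cite{st}. For bounded and uniformly regular constraints (Assumption \ref{as:main}), we prove two results.

i) \emph{At every feasible rank, a well-conditioned exact local minimizer can be located in smoothed polynomial time}, given a feasible factor and a projection onto the feasible factors (Theorem \ref{thm:main}). With probability $1-\delta$, after polynomially many continuation steps, linearized ADMM converges to such a point at the rate $1-1/\mathrm{poly}$.

ii) \emph{The convex relaxation is polynomially well conditioned} (Theorem \ref{thm:cond}). If $Z^*$ is its solution and $S^*$ is the dual slack, then
\[
\Prob\big(\lambda_{\min}(Z^*+S^*)\le t\big)\le \mathrm{poly}\cdot t/\sigma .
\]
Only the cost is perturbed, so this applies to the MAX-CUT relaxation itself.

The continuation moves the cost along a random walk that ends at the given cost. The objective at a fixed point is a martingale along the walk, so the expected total improvement that any method can collect is bounded. A flat direction that moves $XX^T$ yields a large improvement, and must therefore be rare. This argument fails when $X$ nearly loses rank, because some flat directions then hardly move $XX^T$. We show that in this case $XX^T$ is close to $Z^*$, and result ii) supplies the missing curvature.

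The degree of our polynomial is very large, and the parameters below are not meant for practical use.

\section{Applications}

Throughout, $\|\cdot\|$ is the Frobenius norm and $\mB$ is the range of $\mA^*$. We write
\[
\mZ=\{Z\succeq0:\mA(Z)=b\},\qquad \mC=\{X\in\R^{n\times r}:XX^T\in\mZ\}.
\]

\begin{assumption}\label{as:main}
There are $\kappa\in(0,1]$ and $L\ge1$ such that
\begin{enumerate}
\item[i)] $\mZ$ is nonempty and $\tr(Z)\le1$ on $\mZ$;
\item[ii)] $\ip{Z}{B^2}\ge\kappa^2\|B\|^2$ for all $Z\in\mZ$ and $B\in\mB$;
\item[iii)] $f$ is convex and $C^3$, and its first three derivatives have operator norm at most $L$ on $\{\|Z\|\le1\}$.
\end{enumerate}
\end{assumption}

Part i) is a normalization of any bounded feasible set. Part ii) says that $\|BX\|\ge\kappa\|B\|$ for feasible factors $X$ of every width. It is a quantitative version of the condition that defines \emph{smooth} SDPs in \cite{bvb}.

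\subsection{Combinatorial problems}
The relaxations of MAX-CUT and of two-community detection have a linear objective and, after scaling, the constraints $Z_{ii}=1/n$. Then $\mB$ consists of the diagonal matrices and $\kappa=n^{-1/2}$. Projection onto $\mC$ normalizes each row, and $W$ adds independent noise to the weight of every pair of nodes. For $r=1$ the set $\mC$ is finite and our theorem has no content. For $r\ge2$, the value of any local minimizer exceeds the SDP value by at most $1/(r-1)$ times the range of the objective on $\mZ$ \cite{mmmo}.

In synchronization of orthogonal matrices, the diagonal blocks of $Z$ equal $I/n$. Again $\kappa=n^{-1/2}$, and the projection is a blockwise polar decomposition.

\subsection{Optimization over the spectrahedron}
The constraint $\tr(Z)=1$ also has $\kappa=n^{-1/2}$, and $\mC$ is a sphere. With a convex quadratic $f$, this covers least-squares fitting of a low-rank unit-trace matrix to partial observations. It also shows that the perturbation is needed. The following is the reduction of Ahmadi and Zhang \cite{az}, written in squared variables.

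\begin{proposition}\label{prop:hard}
Let $W=0$, $r=1$, and let the constraint be $\tr(Z)=1$. For convex quadratic $f$ with $L$ polynomial in $n$, it is NP-hard to find a point within distance $1/3$ of a local minimizer of \eqref{eq:main}.
\end{proposition}

\begin{proof}
Take a graph on $n-1$ nodes with adjacency matrix $A$ and independence number $\alpha$, and take $k\in\{\frac12,\frac32,\dots,n-\frac12\}$. Consider $q(y)=y^T(k(I+2A)-\mathbf1\mathbf1^T)y$ on $\{y\ge0:\mathbf1^Ty\le1\}$. Suppose a local minimizer has $0<\mathbf1^Ty<1$. Its support is an independent set, since $q$ is strictly concave along $e_i-e_j$ for every edge $ij$. Stationarity gives $ky_i=\mathbf1^Ty$ on the support, so $k$ is an integer, a contradiction. If $\alpha<k$, then $q>0$ away from $0$ by the Motzkin--Straus theorem, and by scaling $0$ is the only local minimizer. If $\alpha>k$, then $q$ takes negative values, so every local minimizer has $\mathbf1^Ty=1$.

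Put $f(Z)=q(Z_{11},\dots,Z_{n-1,n-1})+3n^2\|Z\|^2$, which is convex. Its last term is constant on $\mC$, and $x\mapsto(x_1^2,\dots,x_{n-1}^2)$ is an open map of $\mC$ onto the simplex. Hence all local minimizers of \eqref{eq:main} have $|x_n|=1$ if $\alpha<k$, and $x_n=0$ if $\alpha>k$.
\end{proof}

\section{Related work}

\paragraph{Global optimality at large rank}
The factorization is due to Burer and Monteiro \cite{bm}. For smooth SDPs with linear objective and $r(r+1)/2>m$, all second-order critical points are optimal for almost every cost \cite{bvb}. This rank is essentially sharp \cite{ww}, and exceptional costs exist up to rank $n/2$ \cite{osv}. The smoothed analyses in \cite{bbjn,pjb,cm} are the closest predecessors of Theorem \ref{thm:main}. The sharpest of them, by Cifuentes and Moitra \cite{cm}, needs $r\gtrsim\sqrt{2(1+\eta)m}$ for a fixed $\eta>0$, and reaches an approximate optimum in time polynomial in $1/\epsilon$. It treats more general constraints than we do. For smooth SDPs, we remove the condition on $r$ and replace $1/\epsilon$ by $\log(1/\epsilon)$.

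\paragraph{Small rank}
Below this threshold there are approximation ratios \cite{mmmo} and landscape results for structured costs \cite{rw,wu}. Approximate second-order points can be computed at any rank \cite{bac}. We know of no earlier polynomial bound for approaching an actual local minimizer at these ranks with a general perturbed cost.

\paragraph{Generic and smoothed conditioning}
Uniqueness and strict complementarity hold for almost all SDP data \cite{aho}, and for almost all MAX-CUT costs \cite{du}. These statements do not bound the margins that govern local convergence. Growth and error bounds for factored SDPs, including degenerate ones, are studied in \cite{ding}. Theorem \ref{thm:cond} is a semidefinite counterpart of the smoothed complementarity bounds for linear programs in \cite{st2}. Its part ii) is an isolation lemma in the spirit of \cite{bv}. Its part i) is proved by differentiating a smoothed eigenvalue count with respect to the noise, an idea that goes back to Wegner \cite{wegner}. Smoothed polynomial time is also known for discrete local MAX-CUT on the complete graph \cite{abpw}, by a different argument. Random walks of linear costs have been used in online learning \cite{dln}.

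\subsection{ADMM for nonconvex problems}
Convergence of nonconvex ADMM to stationary points is treated in \cite{lp,tp,sun}, and avoidance of strict saddles in \cite{lzl}. The linear rate stated in \cite{sun} assumes that the objective is strongly convex in $X$. We do not use that statement. When the trace is fixed, adding a multiple of $\|X\|^2$ makes any quadratic objective strongly convex without changing the problem, so what matters is the curvature along $\mC$. Once this curvature is bounded below, our rate follows from the standard argument based on a \L ojasiewicz inequality \cite{ab}.

\section{Cost continuation and linearized ADMM}

Let $G$ be a standard Gaussian element of $\symm^n$, with density proportional to $e^{-\|G\|^2/2}$, so that $\Ex\|G\|^2\le n^2$. We take $W=\sigma G$ with $0<\sigma\le1$, and write $f_W(Z)=f(Z)+\ip WZ$. The algorithm is given $f_W$, and does not know $f$ and $W$ separately.

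\paragraph{Optimality conditions}
Let $\Pi$ be the orthogonal projection onto $\mB$, and put $D_XE=XE^T+EX^T$. For $Z\in\mZ$, the operator $T_ZB=\Pi(BZ+ZB)$ on $\mB$ satisfies $T_Z\succeq2\kappa^2I$. Hence $\mC$ is a compact manifold. Its tangent space at $X$ is $\mT_X=\{E:\Pi D_XE=0\}$, and its normal space is $\{BX:B\in\mB\}$. We write $P_X$ for the orthogonal projection onto $\mT_X$. With $Z=XX^T$, define
\begin{align}
S&=\nabla f_W(Z)-T_Z^{-1}\Pi\big(\nabla f_W(Z)Z+Z\nabla f_W(Z)\big),\label{eq:slack}\\
\Gamma_X&=2SX=P_X\nabla g_W(X),\nonumber\\
h_X(E)&=\nabla^2f(Z)[D_XE,D_XE]+2\ip{S}{EE^T}.\nonumber
\end{align}
Thus $S$ is the dual slack, $\Gamma_X$ is the Riemannian gradient, and the restriction of $h_X$ to $\mT_X$ is the Riemannian Hessian.

The problem is invariant under $X\mapsto XQ$ for orthogonal $Q$. We set $d(X,Y)=\min_Q\|XQ-Y\|$. The tangent directions orthogonal to the orbit of $X$ form the space
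\[
\mH_X=\{E\in\mT_X:X^TE\text{ is symmetric}\}.
\]
For $E\in\mH_X$,
\begin{equation}\label{eq:horiz}
\|D_XE\|^2=2\|XE^T\|^2+2\tr\big((X^TE)^2\big)\ge2\|XE^T\|^2 .
\end{equation}

\begin{definition}
Let $\mu>0$. A point $X\in\mC$ is \emph{$\mu$-nondegenerate} if $\Gamma_X=0$ and $h_X(E)\ge\mu\|E\|^2$ for all $E\in\mH_X$.
\end{definition}

Such a point need not have full column rank. It is a local minimizer with quadratic growth away from its orbit; see Lemma \ref{lem:growth}.

\subsection{The algorithm}
Fix a failure probability $\delta\in(0,1]$ and set
\begin{equation}\label{eq:param}
\begin{gathered}
\Lambda=\frac{100\,nL}{\kappa\sigma\delta},\qquad \beta=\Lambda^6,\qquad \rho=5\beta,\\
a=\beta^{-61},\qquad s=\beta^{-354},\qquad \tau=2as,\qquad J=\lceil(\beta\tau)^{-2}\rceil .
\end{gathered}
\end{equation}
The continuation looks for directions that move $XX^T$ at little cost. These are found from the quadratic form
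\[
q_X(E)=h_X(E)-a\|D_XE\|^2 .
\]

\begin{algorithm}
\caption{Cost continuation for \eqref{eq:main}}\label{a:walk}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $f_W$, a point $X_0\in\mC$, and the parameters \eqref{eq:param}
\State Draw $\ell$ uniformly from $\{0,\dots,J-1\}$, and independent copies $G_1,\dots,G_\ell$ of $G$
\State Put $W_j=W-\tau(G_{j+1}+\dots+G_\ell)$ for $0\le j\le\ell$, so that $W_\ell=W$
\For{$j=0,\dots,\ell-1$}
\State Compute $\Gamma_{X_j}$ and $q_{X_j}$ for the cost $W_j$
\State Find a unit $E\in\mT_{X_j}$ minimizing $q_{X_j}$ to within $s$ ($E=0$ if $\mT_{X_j}=\{0\}$)
\State Put $Y_\circ=\proj(X_j-\Gamma_{X_j}/(4\beta))$ and $Y_\pm=\proj(X_j\pm sE)$
\State Let $X_{j+1}$ minimize $g_{W_{j+1}}$ over $\{X_j,Y_\circ,Y_+,Y_-\}$
\EndFor
\State \textbf{Output:} $\hat X=X_\ell$
\end{algorithmic}
\end{algorithm}

Each $f_{W_j}$ differs from $f_W$ by a known linear term, so it is available to the algorithm. All choices within a step are made by fixed measurable rules that depend only on the data of that step.

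The second stage uses the splitting $X=Y$, $Y\in\mC$ of \cite{sun}. We keep the penalty constant and linearize the objective at the newest $Y$.

\begin{algorithm}
\caption{Linearized ADMM for \eqref{eq:main}}\label{a:admm}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $X^0=Y^0=\hat X$ and $U^0=-\nabla g_W(\hat X)$
\For{$k=0,1,\dots$}
\State $Y^{k+1}=\proj(X^k+U^k/\rho)$
\State $X^{k+1}=Y^{k+1}-(\nabla g_W(Y^{k+1})+U^k)/\rho$
\State $U^{k+1}=U^k+\rho(X^{k+1}-Y^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Cost of an iteration}
We work in real arithmetic, with Gaussian sampling and exact nearest-point projections onto $\mC$. A continuation step uses three projections, a bounded number of evaluations of $f_W$ and its first two derivatives, and linear algebra of polynomial size, including one approximate eigenvector. An ADMM step uses one projection and one gradient.

\subsection{Convergence analysis}

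\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let Assumption \ref{as:main} hold, let $1\le r\le n$, and let $X_0\in\mC$ be fixed independently of $W=\sigma G$. Algorithm \ref{a:walk} takes at most $\Lambda^c$ steps. With probability at least $1-\delta$ over $W$ and the random choices of the algorithm, the iterates of Algorithm \ref{a:admm} converge to a point $X^*\in\mC$ such that
\begin{enumerate}
\item[i)] $\|Y^k-X^*\|\le(1-\Lambda^{-c})^k$ for all $k\ge0$;
\item[ii)] $X^*$ is a $\Lambda^{-c}$-nondegenerate local minimizer of \eqref{eq:main}, and
\[
g_W(Y)\ge g_W(X^*)+\Lambda^{-c}d(X^*,Y)^2\quad\text{for }Y\in\mC,\ d(X^*,Y)\le\Lambda^{-c};
\]
\item[iii)] either $\rank(X^*)=r$, or $X^*(X^*)^T$ minimizes $f_W$ over $\mZ$.
\end{enumerate}
In particular, distance $\epsilon<1$ from $X^*$ is reached after $O(\Lambda^c(1+\log(1/\epsilon)))$ iterations in total.
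\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{sec:conv}. It yields $c=5000$, which we have not tried to reduce.
\end{proof}

\begin{corollary}\label{cor:global}
Suppose in addition that $f$ is linear and $r(r+1)/2>\dim\mB$. With probability at least $1-\delta$, the solution $Z^*$ of $\min_{\mZ}f_W$ satisfies
\[
\|Y^k(Y^k)^T-Z^*\|\le2(1-\Lambda^{-c})^k\quad\text{for all }k .
\]
\end{corollary}

\begin{proof}
Write the constraints in a basis $A_1,\dots,A_m$ of $\mB$. The matrices $A_iX$ are linearly independent for every $X\in\mC$. Under this condition and $r(r+1)/2>m$, \cite[Theorem 1.4]{bvb} states that, for almost every linear cost, every second-order critical point of \eqref{eq:main} gives a solution of the SDP. Apply this to $X^*$, and use the uniqueness in Theorem \ref{thm:cond}.
\end{proof}

\section{Conditioning of the convex relaxation}

We now state the result that handles loss of rank. It concerns the convex problem
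\begin{equation}\label{eq:sdr}
\min_{Z}\ f_W(Z),\quad\text{s.t.}\quad\mA(Z)=b,\ Z\succeq0,
\end{equation}
and does not depend on any algorithm.

\begin{theorem}\label{thm:cond}
Let Assumption \ref{as:main} hold and let $W=\sigma G$ with $0<\sigma\le1$. Almost surely, \eqref{eq:sdr} has a unique solution $Z^*$, its slack satisfies $S^*\succeq0$ and $S^*Z^*=0$, and $\theta:=\lambda_{\min}(Z^*+S^*)$ is positive. Moreover,
\begin{enumerate}
\item[i)] for every $t>0$,
\[
\Prob(\theta\le t)\le\frac{500\,Ln^{5/2}}{\kappa^5\sigma}\,t;
\]
\item[ii)] for every $\gamma>0$,
\[
\Ex\max\{\|Z-Z^*\|:Z\in\mZ,\ f_W(Z)\le f_W(Z^*)+\gamma\}\le4n\sqrt\gamma/\sigma;
\]
\item[iii)] there is a random variable $K\ge0$ with $\Ex K\le n/\sigma$ such that every factor of $Z^*$, of any width $r\ge\rank(Z^*)$, is $(\theta/\max\{1,K\})$-nondegenerate.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{sec:cond}.
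\end{proof}

\paragraph{Remark}
The order $t/\sigma$ in i) cannot be improved. For MAX-CUT with $n=2$ and $f=0$, the nonzero eigenvalue of $S^*$ is $2|W_{12}|$.

\section{Conclusion}

For bounded, uniformly smooth SDPs with a convex objective, a Gaussian perturbation of the cost makes a well-conditioned local minimizer reachable in polynomially many iterations at every feasible rank. Linearized ADMM then converges to it at a linear rate that is bounded in advance. Our proof uses noise in all entries of the cost. We do not know whether noise on the sparsity pattern of the data is enough, or whether the continuation stage can be omitted.

\appendix

\section{Derivation of the local expansions}

We write $g=g_W$ when $W$ is fixed, and put $M=\Lambda^5$. Note that $\beta\ge100M/\kappa$, and that $\|X\|\le1$ on $\mC$.

The matrix $B=\nabla f_W(Z)-S$ lies in $\mB$, and $BX$ is the normal part of $\nabla f_W(Z)X$. Therefore
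\begin{equation}\label{eq:Sbound}
\|S\|\le2\|\nabla f_W(Z)\|/\kappa .
\end{equation}
Since $\ip B{Z'-Z}=0$ for $Z,Z'\in\mZ$, we also have
\begin{equation}\label{eq:exact}
f_W(Z')-f_W(Z)=\ip S{Z'-Z}+\big[f(Z')-f(Z)-\ip{\nabla f(Z)}{Z'-Z}\big].
\end{equation}
The bracket is nonnegative by convexity.

\begin{lemma}\label{lem:geom}
Let $\|W\|\le\Lambda$, let $X,Y\in\mC$ have any common width, and put $\Delta=Y-X$.
\begin{enumerate}
\item[(a)] The gradient $\nabla g$ on the unit ball, and $P_X$, $\Gamma_X$, $h_X$ on $\mC$, are bounded by $M$ and $M$-Lipschitz. Operators and forms are measured in operator norm.
\item[(b)] $\|\Delta-P_X\Delta\|\le\|\Delta\|^2/(2\kappa)$.
\item[(c)] $|g(Y)-g(X)-\ip{\Gamma_X}\Delta-\frac12h_X(\Delta)|\le4L\|\Delta\|^3$.
\item[(d)] If $E\in\mT_X$, $\|E\|\le1$ and $Y=\proj(X+E)$, then $\|\Delta-E\|\le4\|E\|^2/\kappa$ and
\[
|g(Y)-g(X)-\ip{\Gamma_X}E-\tfrac12h_X(E)|\le M\|E\|^3 .
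\]
\end{enumerate}
For arbitrary $W$ the same statements hold with some finite constant in place of $M$.
\end{lemma}

\begin{proof}
(a) On the unit ball, $\nabla f_W$ is bounded by $2\Lambda$ and is $L$-Lipschitz, and $X\mapsto XX^T$ is $2$-Lipschitz. On $\mZ$, the operator $T_Z^{-1}$ has norm at most $1/(2\kappa^2)$ and is $1/(2\kappa^4)$-Lipschitz. Also $P_XE=E-(T_Z^{-1}\Pi D_XE)X$. Applying the product rule to the defining formulas bounds each constant by $200\Lambda\kappa^{-4}\le M$.

(b) For $B\in\mB$ we have $0=\ip B{YY^T-XX^T}=2\ip{BX}\Delta+\ip B{\Delta\Delta^T}$. Thus
\begin{equation}\label{eq:chord}
|\ip{BX}\Delta|\le\tfrac12\|B\|\|\Delta\|^2\le\|BX\|\|\Delta\|^2/(2\kappa).
\end{equation}

(c) Use \eqref{eq:exact} with $Z'-Z=D_X\Delta+\Delta\Delta^T$. Both $Z'-Z$ and $D_X\Delta$ have norm at most $2\|\Delta\|$. So the bracket differs from $\frac12\nabla^2f(Z)[D_X\Delta,D_X\Delta]$ by at most $(\frac43+2)L\|\Delta\|^3$.

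(d) We have $\|\Delta\|\le2\|E\|$. The residual $E-\Delta$ is normal at $Y$, so it equals $BY$ with $B\in\mB$. From $\ip{BX}E=0$ and \eqref{eq:chord} at $Y$,
\[
\|BY\|^2=\ip{B\Delta}E-\ip{BY}\Delta\le4\|B\|\|E\|^2\le4\|BY\|\|E\|^2/\kappa .
\]
This proves the first claim and gives $\|B\|\le4\|E\|^2/\kappa^2$. Now replace $\Delta$ by $E$ in (c). The linear term changes by $|\ip{\Gamma_X}{BY}|=|\ip{\Gamma_X}{B\Delta}|\le32\Lambda\|E\|^3/\kappa^2$. By \eqref{eq:Sbound}, $h_X$ has norm at most $12\Lambda/\kappa$, so the quadratic term changes by at most $72\Lambda\|E\|^3/\kappa^2$. The total error is at most $M\|E\|^3$.
\end{proof}

\begin{lemma}\label{lem:kkt}
A point $Z\in\mZ$ solves \eqref{eq:sdr} if and only if its slack \eqref{eq:slack} satisfies $S\succeq0$ and $SZ=0$.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:exact}. Conversely, if $Z$ is optimal, then $X=[Z^{1/2},0]$ is optimal among factors of width $n+1$. By Lemma \ref{lem:geom}(d), $\Gamma_X=0$ and $h_X\ge0$ on $\mT_X$. The first condition gives $SZ=0$. The second, at $E=ue_{n+1}^T$, gives $u^TSu\ge0$ for all $u$.
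\end{proof}

\section{Conditioning analysis for the convex relaxation}\label{sec:cond}

For $\varepsilon\in[0,1]$ let
\[
p_\varepsilon(W)=\min_{Z\in\mZ}\ f_W(Z)+\tfrac\varepsilon2\|Z\|^2 .
\]
The regularized objective satisfies Assumption \ref{as:main} with $2L$ in place of $L$. In the next two lemmas, $f_W$ and $S$ refer to this objective.

The function $p_\varepsilon$ is concave and $1$-Lipschitz, and every minimizer is a supergradient of it. By Alexandrov's theorem, almost every $W$ admits an expansion
\begin{equation}\label{eq:alex}
p_\varepsilon(W+V)=p_\varepsilon(W)+\ip ZV-\tfrac12\ip V{RV}+o(\|V\|^2).
\end{equation}
Here $Z=Z(W)$ is the unique minimizer, and $R=R(W)$ is a positive semidefinite operator on $\symm^n$. We call such a $W$ \emph{regular}.

\begin{lemma}\label{lem:resp}
Let $W$ be regular, and put $w=L+\|W\|$.
\begin{enumerate}
\item[(a)] Suppose $Z_\alpha\in\mZ$ satisfy $Z_\alpha=Z+\alpha\dot Z+o(\alpha)$ and $f_W(Z_\alpha)\le p_\varepsilon(W)+\frac12\chi\alpha^2+o(\alpha^2)$ as $\alpha\downarrow0$. Then $\ip V{\dot Z}^2\le\chi\ip V{RV}$ for every $V\in\symm^n$.
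\item[(b)] If $u$ is a unit vector with $Su=0$ and $Zu=\zeta u$, where $0\le\zeta\le\kappa^2/2$, then
\[
\ip{uu^T}{R(uu^T)}\ge\kappa^5/(40w).
\]
\item[(c)] $Z+S\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real $x$ we have $p_\varepsilon(W-x\alpha V)\le f_W(Z_\alpha)-x\alpha\ip V{Z_\alpha}$. Comparing terms of order $\alpha^2$ with \eqref{eq:alex} gives
\[
x^2\ip V{RV}-2x\ip V{\dot Z}+\chi\ge0 .
\]
This holds for all $x$, and the claim follows.

(b) We raise the eigenvalue $\zeta$ and restore feasibility by a congruence. Since $T_Z$ is invertible, the implicit function theorem gives a smooth curve $B_\alpha\in\mB$ with $B_0=0$ such that
\[
Z_\alpha=(I+B_\alpha)(Z+\alpha uu^T)(I+B_\alpha)
\]
lies in $\mZ$ for small $\alpha\ge0$. The derivative of $B_\alpha$ at $0$ is $\dot B=-T_Z^{-1}\Pi(uu^T)$, so $\|\dot B\|\le1/(2\kappa^2)$. Hence $\dot Z=uu^T+\dot BZ+Z\dot B$ satisfies
\[
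\|\dot Z\|\le2/\kappa^2,\qquad\ip{uu^T}{\dot Z}=1+2\zeta\,u^T\dot Bu\ge\tfrac12 .
\]
Because $S(Z+\alpha uu^T)=0$, we have $\ip S{Z_\alpha-Z}=\alpha^2\ip S{\dot BZ\dot B}+o(\alpha^2)$. By \eqref{eq:exact} and \eqref{eq:Sbound}, part (a) applies with
\[
\chi=\|S\|/(2\kappa^4)+8L/\kappa^4\le10w/\kappa^5 .
\]
Take $V=uu^T$.

(c) Suppose a unit vector $u$ has $Zu=Su=0$. By Lemma \ref{lem:kkt}, $Z$ remains optimal for $W+\alpha uu^T$ for all $\alpha\ge0$, with the same value. Then $\ip{uu^T}{R(uu^T)}=0$, which contradicts (b).
\end{proof}

\begin{lemma}\label{lem:wegner}
Let $0<\varepsilon\le1$, $0<t\le\kappa^2/2$ and $W=\sigma G$. Then
\begin{align}
\Prob\big(Z\text{ has an eigenvalue in }(0,t)\big)&\le480\,Ln^{5/2}t/(\kappa^5\sigma),\label{eq:wegZ}\\
\Prob\big(S\text{ has an eigenvalue in }(0,t)\big)&\le4n^{3/2}t/\sigma .\label{eq:wegS}
\end{align}
\end{lemma}

\begin{proof}
By strong convexity, $Z(W)=\nabla p_\varepsilon(W)$ is Lipschitz. It is therefore differentiable almost everywhere, with derivative $-R$. By \eqref{eq:slack}, $S(W)$ is locally Lipschitz and is differentiable at the same points, and its derivative grows at most linearly in $\|W\|$.

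For $A\succeq0$ put $\psi(A)=A(A+tI)^{-1}$. Then $\|\psi(A)\|\le\sqrt n$, and the derivative of $\psi$ at $A$ is
\[
V\mapsto t(A+tI)^{-1}V(A+tI)^{-1}.
\]
We apply Gaussian integration by parts, $\Ex\,\dv F=\sigma^{-2}\Ex\ip WF$, to the vector fields $w\psi(Z(W))$ and $\psi(S(W))$ on $\symm^n$. Both are locally Lipschitz, and they and their derivatives have polynomial growth.

Fix a regular point of differentiability. Since $SZ=0$, the matrices $Z$ and $S$ have a common orthonormal eigenbasis $u_i$, with eigenvalues $\zeta_i$ and $\xi_i$ respectively. By Lemma \ref{lem:resp}(c), exactly one of $\zeta_i,\xi_i$ is positive. Let $E_{ij}$, $i\le j$, be the orthonormal basis of $\symm^n$ obtained by normalizing $u_iu_j^T+u_ju_i^T$.

\emph{Primal eigenvalues.} In this basis,
\[
-\dv\psi(Z)=\sum_{i\le j}\frac{t\,\ip{E_{ij}}{RE_{ij}}}{(\zeta_i+t)(\zeta_j+t)} .
\]
All terms are nonnegative. If $0<\zeta_i<t$, the $(i,i)$ term is at least $\kappa^5/(160tw)$ by Lemma \ref{lem:resp}(b). On the other hand,
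\[
\Ex[-w\,\dv\psi(Z)]=\Ex\ip{\nabla w-\sigma^{-2}wW}{\psi(Z)}
\le\sqrt n\Big(1+\frac{Ln}\sigma+n^2\Big)\le\frac{3Ln^{5/2}}\sigma .
\]
Markov's inequality gives \eqref{eq:wegZ}.

\emph{Dual eigenvalues.} Let $\dot S_{(ij)}$ be the derivative of $S$ in the direction $E_{ij}$, and put $c_{ij}=\ip{E_{ij}}{\dot S_{(ij)}}$. Then
\[
\dv\psi(S)=\sum_{i\le j}\frac{t\,c_{ij}}{(\xi_i+t)(\xi_j+t)} .
\]
We show that every $c_{ij}$ is nonnegative. Differentiating $SZ=0$ gives $\dot S_{(ij)}Z=S\,R(E_{ij})$. If $\zeta_j>0$, multiply by $u_i^T$ on the left and $u_j$ on the right to get
\[
c_{ij}=(\xi_i/\zeta_j)\ip{E_{ij}}{RE_{ij}}\ge0 .
\]
The case $\zeta_i>0$ is symmetric. If $\zeta_i=\zeta_j=0$, then $\xi_i,\xi_j>0$. For small $|\alpha|$, the slack of $Z$ under the cost $W+\alpha E_{ij}$ is $S+\alpha E_{ij}$, which is positive semidefinite and annihilates $Z$. So $Z$ stays optimal, and $c_{ij}=1$.

Thus $\dv\psi(S)\ge0$, and $\dv\psi(S)\ge1/(4t)$ if some $\xi_i$ lies in $(0,t)$. Since $\Ex\,\dv\psi(S)=\sigma^{-2}\Ex\ip W{\psi(S)}\le n^{3/2}/\sigma$, we obtain \eqref{eq:wegS}.
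\end{proof}

We now prove Theorem \ref{thm:cond}.

\begin{proof}
The almost sure statements follow from \eqref{eq:alex} and Lemmas \ref{lem:kkt} and \ref{lem:resp}(c) with $\varepsilon=0$. Write $p=p_0$.

i) We may assume $t<\kappa^2/2$, since otherwise the bound exceeds $1$. Whenever $Z^*$ is unique, the regularized minimizers converge to $Z^*$ as $\varepsilon\downarrow0$, by compactness. Their slacks converge to $S^*$ by \eqref{eq:slack}. Having an eigenvalue in $(0,t)$ is an open condition, so Fatou's lemma extends \eqref{eq:wegZ} and \eqref{eq:wegS} to $\varepsilon=0$. Their sum bounds $\Prob(\theta<t)$. The bound is continuous in $t$, so it also holds for $\Prob(\theta\le t)$.

ii) Let $G'$ be an independent copy of $G$. For $\alpha>0$ put
\[
\phi_\alpha=p(W)+\alpha\ip{Z^*}{G'}-p(W+\alpha G')\ge0 .
\]
The matrix $W+\alpha G'$ has the law of $\sqrt{\sigma^2+\alpha^2}\,G$, and $p$ is $1$-Lipschitz. Hence
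\begin{equation}\label{eq:phi}
\Ex\phi_\alpha\le\big(\sqrt{\sigma^2+\alpha^2}-\sigma\big)n\le n\alpha^2/(2\sigma).
\end{equation}
If $Z\in\mZ$ has $f_W(Z)\le p(W)+\gamma$, then $\phi_\alpha\ge\alpha\ip{Z^*-Z}{G'}_+-\gamma$. Therefore
\[
\Ex[\phi_\alpha\mid W]\ge\alpha\|Z-Z^*\|/\sqrt{2\pi}-\gamma .
\]
Maximize over $Z$, take $\alpha=\sqrt\gamma$, and use \eqref{eq:phi}. This gives the bound $\sqrt{2\pi\gamma}\,(1+n/(2\sigma))\le4n\sqrt\gamma/\sigma$.

iii) Let $K$ be the trace of the operator $R$. By \eqref{eq:alex}, $\phi_\alpha/\alpha^2\to\frac12\ip{G'}{RG'}$ almost surely. Fatou's lemma and \eqref{eq:phi} give $\Ex K\le n/\sigma$.

Let $X$ be a factor of $Z^*$. Then $\Gamma_X=0$. After a rotation, $X=[X_1,0]$ with $X_1^TX_1\succeq\theta I$. Let $E=[E_1,E_2]\in\mH_X$. Apply Lemma \ref{lem:resp}(a) to the Gram matrices of $\proj(X+\alpha E)$. By Lemma \ref{lem:geom}(d), we may take $\dot Z=D_XE$ and $\chi=h_X(E)\ge0$. With $V=D_XE$ and \eqref{eq:horiz},
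\[
K\,h_X(E)\ge\|D_XE\|^2\ge2\theta\|E_1\|^2 .
\]
Symmetry of $X^TE$ forces $X_1^TE_2=0$, so the columns of $E_2$ lie in the kernel of $Z^*$. Since $f$ is convex and $S^*\succeq0$,
\[
h_X(E)\ge2\ip{S^*}{E_2E_2^T}\ge2\theta\|E_2\|^2 .
\]
Together these give $h_X(E)\ge\theta\|E\|^2/\max\{1,K\}$.
\end{proof}

\section{Convergence analysis for the factored form}\label{sec:conv}

\subsection{The continuation stage}

\begin{lemma}\label{lem:walk}
With probability at least $1-\delta/2$, we have $\|W\|\le\Lambda$, and the output of Algorithm \ref{a:walk} satisfies, for the cost $W$,
\begin{equation}\label{eq:good}
\|\Gamma_{\hat X}\|\le s,\qquad
h_{\hat X}(E)\ge a\|D_{\hat X}E\|^2-\beta^4a^2\|E\|^2\quad\text{for all }E\in\mT_{\hat X}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reversal of the walk.} The pair $(W,\hat X)=(W_\ell,X_\ell)$ is a function of $\ell$, $W_0$ and the increments $G_i$. Consider the modified experiment in which $W_0$ has the law of $\sigma G$ and is independent of $\ell$ and the increments. Given $\ell$ and the increments, the two laws of $W_0$ are Gaussians of variance $\sigma^2$ whose means differ by $\tau\sum_{i\le\ell}G_i$. As $J\tau^2\le2/\beta^2$, the total variation distance between the experiments is at most
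\[
\Ex\Big\|\tau\sum_{i\le\ell}G_i\Big\|\Big/(2\sigma)\le n/(\sigma\beta)\le\delta/10 .
\]
We work in the modified experiment and continue it up to step $J$. The candidates of step $j$ are determined by $\mathcal F_j=\sigma(W_0,G_1,\dots,G_j)$, and $G_{j+1}$ is independent of $\mathcal F_j$.

\emph{The expected improvement is small.} Put
\[
\gamma_j=\Ex\big[g_{W_{j+1}}(X_j)-g_{W_{j+1}}(X_{j+1})\mid\mathcal F_j\big]\ge0 .
\]
Since $\Ex g_{W_{j+1}}(X_j)=\Ex g_{W_j}(X_j)$, the sum of the expectations telescopes:
\[
\sum_{j<J}\Ex\gamma_j=\Ex g_{W_0}(X_0)-\Ex g_{W_J}(X_J)\le2L+\Ex\|W_J\|\le2L+2n .
\]
Hence $\Ex\gamma_\ell\le(2L+2n)\beta^2\tau^2$. Also $\Ex\|W_\ell\|\le2n$. By Markov's inequality, with probability at least $1-\delta/5$ we have both $\gamma_\ell\le\beta^3\tau^2$ and $\|W_\ell\|\le\Lambda$. We show that these imply \eqref{eq:good}. Write $X=X_\ell$, and let $Y_\circ,Y_\pm,E$ be the objects of step $\ell$.

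\emph{The gradient.} The next increment has mean zero, so Lemma \ref{lem:geom}(d) gives
\[
\gamma_\ell\ge g_{W_\ell}(X)-g_{W_\ell}(Y_\circ)\ge\|\Gamma_X\|^2/(8\beta).
\]
Thus $\|\Gamma_X\|^2\le32\beta^4a^2s^2\le s^2$.

\emph{The Hessian.} Assume $\mT_X\ne\{0\}$, and put $A_\pm=g_{W_{\ell+1}}(X)-g_{W_{\ell+1}}(Y_\pm)$. The improvement in step $\ell$ is at least
\[
\max\{A_+,A_-\}=\tfrac12(A_++A_-)+\tfrac12|A_+-A_-| .
\]
By Lemma \ref{lem:geom}(d), the first term has conditional mean at least $-\frac12s^2h_X(E)-Ms^3$. The difference $A_+-A_-$ is conditionally Gaussian, with standard deviation
\[
\tau\|Y_+Y_+^T-Y_-Y_-^T\|\ge\tau\big(2s\|D_XE\|-24s^2/\kappa\big).
\]
Whatever its mean, a Gaussian variable has expected absolute value at least half its standard deviation. Using $\tau\le s$, we get
\[
\beta^3\tau^2\ge\gamma_\ell\ge\tfrac12\tau s\|D_XE\|-\tfrac12s^2h_X(E)-2\beta s^3 .
\]
Insert $\tau=2as$ and use $\|D_XE\|\le2$. This gives $q_X(E)\ge-8\beta^3a^2-4\beta s$. The vector $E$ minimizes $q_X$ on the unit sphere of $\mT_X$ to within $s$, and $s\le a^2$. So the minimum is at least $-\beta^4a^2$.
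\end{proof}

\subsection{Linear rate near a nondegenerate point}

In this subsection $\|W\|\le\Lambda$ and $0<\mu\le1$.

\begin{lemma}\label{lem:growth}
Let $X\in\mC$ satisfy $h_X(E)\ge\mu\|E\|^2$ on $\mH_X$. If $Y\in\mC$ and $d=d(X,Y)\le\mu/\beta$, then
\[
-\|\Gamma_X\|d+\mu d^2/4\le g(Y)-g(X)\le\|\Gamma_Y\|^2/\mu .
\]
\end{lemma}

\begin{proof}
Rotate $Y$ so that $\Delta=Y-X$ has norm $d$. Then $X^T\Delta$ is symmetric. So is $X^TBX$ for every $B\in\mB$, and therefore $P_X\Delta\in\mH_X$. The form $h_X-\mu\|\cdot\|^2$ has norm at most $2M$ and is nonnegative at $P_X\Delta$. By Lemma \ref{lem:geom}(a) and (b), both $h_X(\Delta)$ and $h_Y(\Delta)$ are at least $\mu d^2-3Md^3/\kappa$. Since $d\le\mu\kappa/(100M)$, Lemma \ref{lem:geom}(c) at $X$ and at $Y$ gives
\[
g(Y)\ge g(X)-\|\Gamma_X\|d+\mu d^2/4,\qquad g(X)\ge g(Y)-\|\Gamma_Y\|d+\mu d^2/4 .
\]
Finally, $\|\Gamma_Y\|d-\mu d^2/4\le\|\Gamma_Y\|^2/\mu$.
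\end{proof}

\begin{lemma}\label{lem:admm}
Let $\bar X$ be $\mu$-nondegenerate and let $d(\bar X,\hat X)\le(\mu/\beta)^2$. Then the iterates $Y^k$ of Algorithm \ref{a:admm} converge to a rotation $X^*$ of $\bar X$, and
\[
\|Y^k-X^*\|\le\big(1-\mu/(200\beta)\big)^k .
\]
\end{lemma}

\begin{proof}
Put $Y^{-1}=Y^0$ and $\nabla_k=\nabla g(Y^k)$, and define
\[
e_k=\|Y^k-Y^{k-1}\|,\qquad d_k=d(\bar X,Y^k),\qquad V_k=g(Y^k)-g(\bar X)+\beta e_k^2 .
\]
The updates give $U^k=-\nabla_k$ and $X^k=Y^k-(\nabla_k-\nabla_{k-1})/\rho$. Hence $Y^{k+1}$ minimizes
\[
\ip{2\nabla_k-\nabla_{k-1}}{Y-Y^k}+\tfrac\rho2\|Y-Y^k\|^2
\]
over $\mC$. Comparison with $Y=Y^k$ yields
\begin{equation}\label{eq:step}
\ip{\nabla_k}{Y^{k+1}-Y^k}\le-\tfrac52\beta e_{k+1}^2+\beta e_ke_{k+1}.
\end{equation}
As $\nabla g$ is $\beta$-Lipschitz on the unit ball, it follows that
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\tfrac\beta2(e_k^2+e_{k+1}^2).
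\end{equation}

\emph{The iterates stay close.} We claim that $d_k\le\mu/\beta$ for all $k$. Lemma \ref{lem:geom}(c) gives $V_0\le Md_0^2$. If the claim holds at $k$, then Lemma \ref{lem:growth} and \eqref{eq:descent} give $\mu d_k^2/4+\beta e_k^2\le V_0$. So $d_k$ and $e_k$ are at most $2\sqrt{V_0/\mu}$. Since $\Gamma$ vanishes on the orbit of $\bar X$, Lemma \ref{lem:geom}(a) and (b) give
\[
|\ip{\nabla_k}{Y^{k+1}-Y^k}|\le\beta d_ke_{k+1}+\tfrac\beta2e_{k+1}^2 .
\]
With \eqref{eq:step} this gives $e_{k+1}\le(d_k+e_k)/2$. Hence $d_{k+1}\le4\sqrt{V_0/\mu}\le\mu/\beta$, which proves the claim.

\emph{Contraction.} The matrix $2\nabla_k-\nabla_{k-1}+\rho(Y^{k+1}-Y^k)$ is normal to $\mC$ at $Y^{k+1}$. Therefore $\|\Gamma_{Y^{k+1}}\|\le\beta e_k+6\beta e_{k+1}$. By Lemma \ref{lem:growth} and \eqref{eq:descent},
\[
V_{k+1}\le\frac{38\beta^2}\mu(e_k^2+e_{k+1}^2)\le\frac{76\beta}\mu(V_k-V_{k+1}).
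\]
So $V_k\le\nu^{2k}V_0$ with $\nu=1-\mu/(200\beta)$. It follows that $e_k\le d_0\nu^k$ and $d_k\to0$. Thus $Y^k$ converges to a point $X^*$ of the orbit, and $\|Y^k-X^*\|\le d_0\nu^k/(1-\nu)\le\nu^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The number of continuation steps is less than $J\le\beta^{828}$. Put $\omega=\beta^{-28}$. By Theorem \ref{thm:cond} and Markov's inequality, each of the following three statements fails with probability at most $\delta/10$:
\begin{equation}\label{eq:events}
\begin{gathered}
\theta>1/\beta,\qquad K\le\beta,\\
\|Z-Z^*\|\le\beta\sqrt{\beta\omega}\quad\text{for all }Z\in\mZ\text{ with }f_W(Z)\le f_W(Z^*)+\beta\omega .
\end{gathered}
\end{equation}
So with probability at least $1-\delta$, both \eqref{eq:events} and the conclusions of Lemma \ref{lem:walk} hold. On this event we verify the hypothesis of Lemma \ref{lem:admm}. There are two cases, according to the least singular value $\sigma_r(\hat X)$.

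\emph{Case 1: $\sigma_r(\hat X)\ge\omega$.} Put $\mu=a\omega^2=\beta^{-117}$. Then $\beta^4a^2=\mu/\beta$ and $s=(\mu/\beta)^3$. By \eqref{eq:good} and \eqref{eq:horiz}, $h_{\hat X}(E)\ge\mu\|E\|^2$ on $\mH_{\hat X}$. Let $\bar X$ minimize $g$ over the compact set $\{Y\in\mC:d(\hat X,Y)\le\mu/\beta\}$. Since $g(\bar X)\le g(\hat X)$, Lemma \ref{lem:growth} gives
\[
d(\hat X,\bar X)\le4s/\mu\le(\mu/\beta)^2<\mu/\beta .
\]
Thus $\bar X$ is a local minimizer on $\mC$, and $\Gamma_{\bar X}=0$. Rotate $\bar X$ so that $\|\bar X-\hat X\|=d(\hat X,\bar X)$. Then $\sigma_r(\bar X)\ge0.9\,\omega$.

By Lemma \ref{lem:geom}(a), the form $E\mapsto q_X(P_XE)$ is $\beta^2$-Lipschitz in $X\in\mC$. So \eqref{eq:good} implies $q_{\bar X}(E)\ge-(\mu/\beta+\mu^2)\|E\|^2$ on $\mT_{\bar X}$. For $E\in\mH_{\bar X}$, \eqref{eq:horiz} now gives
\[
h_{\bar X}(E)\ge(1.6\mu-\mu/\beta-\mu^2)\|E\|^2\ge\mu\|E\|^2 .
\]
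Hence $\bar X$ is $\mu$-nondegenerate and has rank $r$.

\emph{Case 2: $\sigma_r(\hat X)<\omega$.} We first show that $\hat Z=\hat X\hat X^T$ is nearly optimal for \eqref{eq:sdr}, by the usual argument for rank-deficient factors \cite{bvb,pjb}. Choose a unit vector $z$ with $\|\hat Xz\|<\omega$. For a unit vector $u\in\R^n$, put $E=uz^T$. For $B\in\mB$,
\[
|\ip{B\hat X}E|\le\omega\|B\|\le\omega\|B\hat X\|/\kappa,
\]
so $\|E-P_{\hat X}E\|\le\omega/\kappa$. Also $\|D_{\hat X}E\|\le2\omega$. Let $S$ be the slack at $\hat Z$. Applying \eqref{eq:good} to $P_{\hat X}E$ gives
\[
4L\omega^2+2u^TSu\ge h_{\hat X}(E)\ge-\beta^4a^2-2M\omega/\kappa .
\]
Therefore $S\succeq-\frac12\beta\omega I$. By \eqref{eq:exact},
\[
f_W(\hat Z)-f_W(Z^*)\le\ip S{\hat Z}-\ip S{Z^*}\le\tfrac12s+\tfrac12\beta\omega\le\beta\omega .
\]

Now \eqref{eq:events} gives $\|\hat Z-Z^*\|\le\beta^{-25/2}$. Every nonzero eigenvalue of $Z^*$ exceeds $1/\beta$, and $\hat Z$ has rank at most $r$. By Weyl's inequality, $\rank(Z^*)\le r$. So $Z^*$ has a factor $\bar X\in\mC$. By Theorem \ref{thm:cond} iii), it is $\mu$-nondegenerate with $\mu=\beta^{-2}$.

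It remains to bound the distance between the factors. Let $\|\cdot\|_*$ be the nuclear norm. We have $\|\hat X^T\bar X\|_*=\|\hat Z^{1/2}(Z^*)^{1/2}\|_*\ge\ip{\hat Z^{1/2}}{(Z^*)^{1/2}}$. The Powers--St\o rmer inequality \cite{ps} states that $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_*$ for $A,B\succeq0$. Hence
\[
d(\hat X,\bar X)^2=\tr(\hat Z)+\tr(Z^*)-2\|\hat X^T\bar X\|_*\le\|\hat Z-Z^*\|_*\le\sqrt n\,\beta^{-25/2}\le\beta^{-12}.
\]
That is, $d(\hat X,\bar X)\le(\mu/\beta)^2$.

In both cases Lemma \ref{lem:admm} applies with some $\mu\ge\beta^{-117}$, which proves i). The limit $X^*$ is a rotation of $\bar X$, so it is $\mu$-nondegenerate, and Lemma \ref{lem:growth} proves ii). The two cases give the two alternatives of iii). Since $\beta=\Lambda^6$, all bounds hold with $c=5000$.
\end{proof}

\end{document}
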